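\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\im}{\mathrm{i}}
\newcommand{\tl}{\tilde{\ell}}
\newcommand{\tI}{\tilde{I}}
\newcommand{\Cov}{\operatorname{Cov}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Sharp limits of the statistical generalized derivative\\ in profile likelihood estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hirose and Liu obtain efficiency of a profile likelihood estimator without second derivatives by assuming that the profile density is Lipschitz in the distribution function. We find how far this assumption can be relaxed. Suppose that the density and the scores are H\"older with exponents $\alpha$ and $\beta$, that the information is invertible, and that the profile paths have bounded length and are orthogonal to the efficient score. Then a consistent solution of the sample-split profile equation is efficient if $\alpha+\beta>1$. Its rate is $n^{-1/2}\log n$ if $\alpha+\beta=1$, and $n^{-\kappa/2}$ with $\kappa=\max\{\alpha,\beta/(1-\alpha)\}$ if $\alpha+\beta<1$. We construct models which show that no estimator can guarantee a faster rate under these conditions. We also show that, in the joint model of Hirose and Liu, their variance formula can be too small by an unbounded factor.
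\end{abstract}

\noindent{\it Keywords:} Efficiency; Efficient score; Joint model; Lower bound; No-bias condition; Profile likelihood; Semiparametric model; Young integral.

\section{Introduction}

This paper determines how much smoothness a profile likelihood needs when no second derivative is assumed. The question comes from \cite{HL}, where the nuisance parameter is profiled out by a function $\hat\eta_{\theta,F}$ of the parameter $\theta$ and a cdf $F$. Their ``statistical generalized derivative'' is an integration by parts which moves a derivative from the score to the density. In exchange, the density must be differentiable and Lipschitz in $F$ for the sup-norm. If the profile reproduces every value of the nuisance parameter, this excludes all infinite dimensional spaces of nuisance scores (Theorem \ref{rigid}). The condition therefore has to be relaxed.

We allow the density and the score to be H\"older in $F$, with exponents $\alpha$ and $\beta$. They are then estimated at the rates $n^{-\alpha/2}$ and $n^{-\beta/2}$. The conditions of \cite{HL}, which include a cube-root rate, correspond to $\alpha=1$ and $\beta=2/3$. Under conditions (H1)--(H4) of Section 2.1, the best rate for $\theta$ that can be guaranteed is
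\begin{equation}\label{rate}
r_n=\begin{cases}
n^{-1/2}, & \beta>1-\alpha,\\
n^{-1/2}\log n, & \beta=1-\alpha,\\
n^{-\beta/(2-2\alpha)}, & \alpha(1-\alpha)\le\beta<1-\alpha,\\
n^{-\alpha/2}, & \beta<\alpha(1-\alpha).
\end{cases}
\end{equation}
Every consistent solution of the sample-split profile equation attains this rate, and is efficient in the first case (Theorem \ref{upper}). Our main result is the matching lower bound for all estimators in the other three cases (Theorem \ref{lower}). For $\beta=2/3$, the Lipschitz exponent can thus be lowered to any $\alpha>1/3$, while at $\alpha=1/3$ there may be no $\sqrt n$-consistent estimator. The examples are built in Section 3. In Section 4 we return to the joint model of \cite{HL} and show that the score used there is efficient only if the latent classes have equal hazards.

The bias of the efficient score at an estimated nuisance parameter is studied in \cite{Schick}, \cite{Klaassen}, \cite{MV} and \cite[Section 25.8]{Vaart}. Profiles indexed by $F$ are used in \cite{Hirose}. The bias is usually bounded by a product of two estimation errors, by means of an exact formula or a bound on a second derivative; see \cite{DML} and \cite{CSA}. The closest lower bounds are those of \cite{BKW} and \cite{RB}. In \cite{BKW} the product rate is shown to be optimal for several functionals when only the accuracy of pilot estimators is assumed. In \cite{RB} no polynomial rate is attainable, in models with a very large nuisance space. In our examples the density and the score are estimated at polynomial rates, and yet every estimator of $\theta$ is \emph{slower than their product}. For $\alpha=\beta=1/3$, both errors are $O_P(n^{-1/6})$ and the product is $O_P(n^{-1/3})$, but $r_n=n^{-1/4}$.

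The proofs borrow three classical ideas. Dyadic refinement of a Stieltjes sum, and the use of lacunary series at the critical exponent, come from the theory of Young's integral \cite{Young}. The accumulation of small increments over a Cantor set is in the spirit of Whitney \cite{Whitney}. One of our two building blocks is the parallel parking manoeuvre of differential geometry \cite{Nelson}.

\section{Semiparametric models and H\"older continuous profiles}

Let $X_1,\ldots,X_n$ be iid Euclidean observations with a positive density $p(x;\theta,\eta)$ with respect to a $\sigma$-finite measure, written $dx$. Here $\theta$ lies in an open subset of $\mathbb R^q$ and $\eta$ in an arbitrary set $H$. Mixtures are included by counting the mixing probabilities in $\eta$. We write $F_{\theta,\eta}$ for the cdf and $F_n$ for the empirical cdf. The true values are $\theta_0,\eta_0,p_0,F_0$, and $E$ is expectation under the true distribution $P_0$. For cdfs we use the sup-norm, and ${\cal C}_\rho=\{F:\|F-F_0\|<\rho\}$. Functions of the sample are assumed to be measurable.

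A function $g$ is a \emph{nuisance score} at $(\theta,\eta)$ if there is a path $\eta_t$, $t\ge0$, starting at $\eta$, such that $t\mapsto p^{1/2}(\cdot;\theta,\eta_t)$ is continuous in $L_2(dx)$ and has right derivative $\frac12gp^{1/2}(\cdot;\theta,\eta)$ at $0$. The efficient score $\tl(x;\theta,\eta)$ is the score for $\theta$ minus its projection on the closed span of the nuisance scores. Put $\tl_0=\tl(\cdot;\theta_0,\eta_0)$ and $\tI_0=E[\tl_0\tl_0^T]$.

A \emph{profile} is a map $(\theta,F)\mapsto\hat\eta_{\theta,F}\in H$. We write
$$p(x;\theta,F)=p(x;\theta,\hat\eta_{\theta,F}),\qquad
\phi(x;\theta,F)=\frac{\partial}{\partial\theta}\log p(x;\theta,F),\qquad
\tl_F(x)=\tl(x;\theta_0,\hat\eta_{\theta_0,F}).$$

\bigskip
\noindent{\bf The scope of the Lipschitz condition:}
Condition (R2) of \cite{HL} asks that the profile return the true nuisance parameter. Since that parameter is unknown, in an application this means
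\begin{equation}\label{reproduce}
\hat\eta_{\theta_0,F_{\theta_0,\eta}}=\eta\quad\text{whenever }F_{\theta_0,\eta}\in{\cal C}_\rho.
\end{equation}
Their (R1) includes Hadamard differentiability of $F\mapsto\log p(x;\theta_0,F)$ at $F_0$ for each $x$. Their (R4) includes
\begin{equation}\label{lip}
|p(x;\theta_0,F)-p_0(x)|\le M(x)p_0(x)\|F-F_0\|,\qquad F\in{\cal C}_\rho,\quad EM^2<\infty.
\end{equation}

\begin{thm}\label{rigid}
Suppose (\ref{reproduce}), and let $g_k$ be nuisance scores at $(\theta_0,\eta_0)$ which tend to $0$ weakly in $L_2(P_0)$. If either the Hadamard differentiability or (\ref{lip}) holds, then $g_k\to0$ almost surely. If (\ref{lip}) holds, then every linear space of nuisance scores at $(\theta_0,\eta_0)$ is finite dimensional.
\end{thm}

\noindent{\bf Proof.}
Along a path with score $g$ we have $t^{-1}\{p(\cdot;\theta_0,\eta_t)-p_0\}\to gp_0$ in $L_1(dx)$, and hence almost everywhere along a sequence. Also $t^{-1}(F_{\theta_0,\eta_t}-F_0)\to G$ uniformly, where $G(x)=E[g(X)1_{\{X\le x\}}]$. By (\ref{reproduce}), Hadamard differentiability gives $g(x)=\psi(x)G$ almost surely, with $\psi(x)$ continuous and linear. Likewise (\ref{lip}) gives $|g|\le M\|G\|$.

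The indicators $1_{\{X\le x\}}$ form a totally bounded subset of $L_2(P_0)$. So the functions $G_k$ belonging to a weakly null sequence satisfy $\|G_k\|\to0$, and the first claim follows. Under (\ref{lip}) we also get $Eg_k^2\to0$. Hence there is no infinite orthonormal sequence of nuisance scores. \hfill$\Box$

\subsection{Generalized derivative and the optimal rate of estimation}

\noindent{\bf Assumptions:}
Fix $\alpha,\beta\in(0,1]$ and put $\gamma=\min(1,\beta/\alpha)$. We assume that there are constants $\rho,L>0$ and a function $M\ge\|\tl_0\|$ with $EM^2<\infty$ such that the following hold, for $\theta,\theta'$ within distance $\rho$ of $\theta_0$ and $F,F'\in{\cal C}_\rho$.

\begin{enumerate}
\item[(H1)] The density $p(x;\theta,F)$ is continuously differentiable in $\theta$. Along the segment $F_t=F_0+t(F-F_0)$, $0\le t\le1$, the densities $p_t=p(\cdot;\theta_0,F_t)$ satisfy
$$p_t(x)=p_0(x)+\int_0^t\dot p_s(x)\,ds,\qquad \int_0^1\!\!\int M(x)|\dot p_t(x)|\,dx\,dt\le L,$$
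for a jointly measurable function $\dot p$.

\item[(H2)] We have $\hat\eta_{\theta_0,F_0}=\eta_0$ and $\phi(\cdot;\theta_0,F_0)=\tl_0$. Along each such segment, $\int\tl_{F_t}\dot p_t\,dx=0$ for almost every $t$.

\item[(H3)] The matrix $\tI_0$ is invertible.

\item[(H4)] The density and the scores satisfy
\begin{align*}
|p(x;\theta',F')-p(x;\theta,F)|&\le M(x)p_0(x)\,(\|\theta'-\theta\|+\|F'-F\|^\alpha),\\
\|\phi(x;\theta',F')-\phi(x;\theta,F)\|&\le M(x)\,(\|\theta'-\theta\|^\gamma+\|F'-F\|^\beta),\\
\|\tl_{F'}(x)-\tl_F(x)\|&\le M(x)\,\|F'-F\|^\beta.
\end{align*}
\end{enumerate}

\noindent{\bf Note.}
These conditions parallel (R1)--(R4) of \cite{HL}, but are not formally implied by them. They concern whole segments, and they use a modulus of continuity in place of a rate. Condition (H1) bounds the length of the path $p_t$. The orthogonality in (H2) is the identity $E[\phi\psi]=0$ of \cite{HL}, required along this path. It is automatic wherever $\dot p_t/p_t$ is a nuisance score. Appendix 4 gives an infinite dimensional model which satisfies the conditions with $\alpha+\beta>1$.

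\bigskip
\noindent{\bf Main result: the generalized derivative and matching upper and lower bounds.}
Put $\Omega(0)=0$ and, for $0<\Delta\le1$,
$$\Omega(\Delta)=\begin{cases}
\Delta^{\alpha+\beta},&\alpha+\beta>1,\\
\Delta\log(e/\Delta),&\alpha+\beta=1,\\
\Delta^{\kappa},\quad\kappa=\max\{\alpha,\beta/(1-\alpha)\},&\alpha+\beta<1.
\end{cases}$$
The rate $r_n$ in (\ref{rate}) is of the order of $n^{-1/2}+\Omega(n^{-1/2})$.

\begin{thm}\label{derivative}
Suppose (H1), (H2) and (H4). Then, as $(\theta,F)\to(\theta_0,F_0)$,
$$E\phi(X;\theta,F)=-\tI_0(\theta-\theta_0)+o(\|\theta-\theta_0\|)+O\{\Omega(\|F-F_0\|)\}.$$
\end{thm}

\noindent{\bf Note.}
For $\alpha+\beta>1$ this says that the expected score is Fr\'echet differentiable at the true value, with derivative zero in $F$. Neither the score nor the density need be differentiable at $F_0$.

\medskip
\noindent{\bf Proof.}
Let $u=\|\theta-\theta_0\|$ and $\Delta=\|F-F_0\|$, and omit $x$ from the notation. By (H4), $\|\partial p(\theta,F)/\partial\theta\|\le Mp_0$. Hence $\int\phi(\theta,F)p(\theta,F)\,dx=0$, and
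\begin{align}
-E\phi(\theta,F)={}&\int\{\phi(\theta,F)-\tl_0\}\{p(\theta,F)-p_0\}\,dx\nonumber\\
&+\int\tl_0\{p(\theta,F)-p(\theta_0,F)\}\,dx+\int\tl_0\{p(\theta_0,F)-p_0\}\,dx.\label{three}
\end{align}

The first term has norm at most $EM^2(u^\gamma+\Delta^\beta)(u+\Delta^\alpha)$. If $\gamma=1$, then $u^\gamma\Delta^\alpha=o(u)$. If $\gamma=\beta/\alpha$, comparison of $u$ with $\Delta^\alpha$ gives $u^\gamma\Delta^\alpha\le u^{1+\gamma}+\Delta^{\alpha+\beta}$. So the first term is $o(u)+O(\Delta^{\alpha+\beta})$, and $\Delta^{\alpha+\beta}\le\Omega(\Delta)$.

In the second term, write the difference as an integral of $\partial p/\partial\theta=\phi p$ from $\theta_0$ to $\theta$. This derivative is dominated by $Mp_0$ and tends pointwise to $\tl_0p_0$. So the term equals $\tI_0(\theta-\theta_0)+o(u)$.

The third term is the member $S_0$ of the sequence
$$S_j=\sum_{k=0}^{2^j-1}\int\tl_{F_{k2^{-j}}}\,(p_{(k+1)2^{-j}}-p_{k2^{-j}})\,dx,\qquad j\ge0.$$
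Splitting an interval $[s,s']$ at its midpoint $t$ changes the sum by $\int(\tl_{F_t}-\tl_{F_s})(p_{s'}-p_t)\,dx$. Therefore
$$\|S_j-S_{j-1}\|\le EM^2\,2^{j-1}(2^{-j}\Delta)^{\alpha+\beta}.$$
Let $[t]=2^{-J}\lfloor2^Jt\rfloor$. By (H1) and (H2), $S_J=\int_0^1\!\int(\tl_{F_{[t]}}-\tl_{F_t})\dot p_t\,dx\,dt$, which has norm at most $L(2^{-J}\Delta)^\beta$. Thus, for every $J\ge0$,
\begin{equation}\label{young}
\|S_0\|\le EM^2\,\Delta^{\alpha+\beta}\sum_{j=1}^J2^{j(1-\alpha-\beta)}+L(2^{-J}\Delta)^\beta.
\end{equation}
If $\alpha+\beta>1$, let $J\to\infty$. If $\alpha+\beta=1$, take $J=\lceil\beta^{-1}\log_2(1/\Delta)\rceil$. If $\alpha+\beta<1$, take $J=\lceil\frac{\alpha}{1-\alpha}\log_2(1/\Delta)\rceil$. Both terms of (\ref{young}) are then $O(\Delta^{\beta/(1-\alpha)})$, and (H4) also gives $\|S_0\|\le EM^2\Delta^\alpha$ directly. In each case $S_0=O\{\Omega(\Delta)\}$. \hfill$\Box$

\bigskip
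Following \cite{Schick} and \cite{Klaassen}, split the sample into two halves. Let $F_{n,i}$ be the empirical cdf of the half which does not contain observation $i$.

\begin{thm}\label{upper}
Suppose (H1)--(H4), and let $\hat\theta_n$ be a consistent solution of
\begin{equation}\label{equation}
\sum_{i=1}^n\phi(X_i;\hat\theta_n,F_{n,i})=0.
\end{equation}
Then $\hat\theta_n-\theta_0=O_P(r_n)$. If $\alpha+\beta>1$, then
$$\sqrt n(\hat\theta_n-\theta_0)=\frac1{\sqrt n}\sum_{i=1}^n\tI_0^{-1}\tl_0(X_i)+o_P(1)\stackrel{d}{\longrightarrow}N(0,\tI_0^{-1}).$$
If the scores $\phi(\cdot;\theta,F)$ form a Donsker class, as in \cite{HL}, the same holds with $F_n$ in place of $F_{n,i}$.
\end{thm}

\noindent{\bf Proof.}
The empirical cdf $\hat F$ of either half satisfies $\|\hat F-F_0\|=O_P(n^{-1/2})$. Choose $\epsilon_n\to0$ such that $\|\hat\theta_n-\theta_0\|$ and $\|\hat F-F_0\|$ are at most $\epsilon_n$ with probability tending to one. Put $e_n=\epsilon_n^\gamma+\epsilon_n^\beta$.

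Given such an $\hat F$, each coordinate of the class $\{\phi(\cdot;\theta,\hat F)-\tl_0:\|\theta-\theta_0\|\le\epsilon_n\}$ has envelope $e_nM$. By (H4), it is covered by $(C/t)^{q/\gamma}$ brackets of $L_2(P_0)$ size $te_n(EM^2)^{1/2}$, for $0<t\le1$. The expected supremum of an empirical process is bounded by a constant times the bracketing entropy integral up to the norm of the envelope \cite[Corollary 19.35]{Vaart}. So the empirical process of the other half is $O_P(e_n)$ uniformly over this class. Now (\ref{equation}) and Theorem \ref{derivative} give
$$0=\frac1n\sum_{i=1}^n\tl_0(X_i)-\tI_0(\hat\theta_n-\theta_0)+o_P(\|\hat\theta_n-\theta_0\|+n^{-1/2})+O_P\{\Omega(n^{-1/2})\}.$$
Both conclusions follow from (H3). In the Donsker case $\phi(\cdot;\hat\theta_n,F_n)\to\tl_0$ in $L_2(P_0)$ in probability, and asymptotic equicontinuity \cite[Lemma 19.24]{Vaart} gives the same equation. \hfill$\Box$

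\medskip
\noindent{\bf Note.}
A consistent solution can be selected whenever some consistent estimator exists. By (H4), the averaged estimating function converges in probability to $E\phi(X;\theta,F_0)$, uniformly near $\theta_0$. Theorem \ref{derivative} and Brouwer's theorem then place a solution in each neighborhood of $\theta_0$ with probability tending to one. One takes a solution nearest to the consistent estimator.

\bigskip
Call a model with a profile \emph{admissible} if it is identifiable, satisfies (H1)--(H4) at every parameter value, has a Donsker class of scores, and admits a consistent estimator of $\theta$.

\begin{thm}\label{lower}
Let $\alpha,\beta>0$ and $\alpha+\beta\le1$. There is a constant $c>0$, depending only on $\alpha$ and $\beta$, for which the following hold. In all three parts $\theta$ and $\eta$ are real and the efficient information is at least $1$.
\begin{enumerate}
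\item[(a)] If $\alpha+\beta=1$, there is an admissible model in which every sequence of estimators $T_n$ satisfies, at some fixed $(\theta,\eta)$,
$$\limsup_{n\to\infty}P_{\theta,\eta}(|T_n-\theta|\ge c\,n^{-1/2}\log n)\ge\tfrac14.$$
\item[(b)] If $\alpha+\beta<1$ and $\epsilon_n\downarrow0$, there is an admissible model in which every sequence of estimators $T_n$ satisfies, at some fixed $(\theta,\eta)$,
$$\limsup_{n\to\infty}P_{\theta,\eta}(|T_n-\theta|\ge\epsilon_nr_n)\ge\tfrac14.$$
\item[(c)] For every large $n$ there is an admissible model in which
$$\inf_{T_n}\sup_{\theta,\eta}P_{\theta,\eta}(|T_n-\theta|\ge c\,r_n)\ge\tfrac14.$$
Its density is infinitely differentiable in $(\theta,\eta)$, its profile is locally affine in $F$, and $\rho$, $L$ and $M$ do not depend on $n$.
\end{enumerate}
\end{thm}

\noindent{\bf Note.}
Parts (a) and (b) are pointwise statements, like Theorem \ref{upper}. They show that $r_n$ cannot be replaced there by any sequence $o(r_n)$, whichever estimator is used. Part (c) shows that restoring Hadamard differentiability does not improve the rate uniformly over models with given constants.

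The proof of Theorem \ref{lower} is given in the next section.

\section{A normal regression model for the lower bound}

The idea is to move the nuisance parameter along a loop which is everywhere orthogonal to the score for $\theta$. At the end of the loop, the regression function has nevertheless been shifted exactly as it would be by a change of $\theta$. The loop takes up so short an interval of $\eta$ that the data cannot distinguish its two ends.

Throughout this section $\alpha+\beta\le1$, and $c,C$ denote positive constants depending only on $\alpha,\beta$. We identify $\mathbb C$ with $\mathbb R^2$ and write $\langle z,z'\rangle=\Re(\bar zz')$. The variable $W$ is uniform on $[0,2\pi]$, and $E_W$ is the average over $W$.

\begin{lem}\label{loop}
Let $0<\nu\le1$. For all sufficiently small $\Delta>0$ there are a number $a>0$ and an infinitely differentiable complex function $m(w;\theta,s)$ on $[0,2\pi]\times[-2,2]\times[0,1]$ with the following properties, where $\dot m=\partial m/\partial\theta$.
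\begin{enumerate}
\item[(i)] We have $m(w;\theta,0)=\theta$ and $m(w;\theta,1)=\theta+a$, with $a\le2\pi\nu\min(\Delta^\alpha,\Delta^\beta)$. Moreover $a\ge c\,\Omega(\Delta)$ if $\alpha+\beta=1$, and $a\ge c\nu\,\Omega(\Delta)$ if $\alpha+\beta<1$.
\item[(ii)] We have $E_W\langle\dot m,\partial_sm\rangle=0$, $E_W|\dot m|^2\ge1$ and $|E_Wm(W;\theta,s)-E_Wm(W;\theta',s)|=|\theta-\theta'|$.
\item[(iii)] We have $|\partial_sm|\le C\nu$. For each $w$, between $(\theta,s)$ and $(\theta',s')$ the function $m$ changes by at most $C\{|\theta-\theta'|+(\Delta|s-s'|)^\alpha\}$, while $\dot m$ and $\langle\dot m,m\rangle$ change by at most $C\{|\theta-\theta'|^\gamma+(\Delta|s-s'|)^\beta\}$.
\item[(iv)] At some $s=s_*\in(0,1)$, and for all $\theta$, we have $E_W(\Im m)^2\ge\Delta^{2\alpha}$ and $|E_W\Re m-\theta|\le C\nu\Delta^\alpha$.
\end{enumerate}
\end{lem}

The proof is given in Appendix 1.

\bigskip
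\noindent{\bf The Cantor set:}
Choose negative powers of two $\Delta_k$ with $\Delta_1\le1/8$, $\pi\Delta_1^\alpha<1$ and $\Delta_{k+1}\le\Delta_k/4$. Take $\Delta_k$ so small that Lemma \ref{loop} applies with $\nu=4^{-k}$, and let $m_k$ and $a_k$ be the resulting function and number.

Start from $[0,\Delta_1]$. At step $k$ there are $2^{k-1}$ closed intervals of length $\Delta_k$. From each of them keep the left and right parts of length $\Delta_{k+1}$, and remove the open middle part. We call it a \emph{gap of order $k$}. Its length $g_k$ lies between $\Delta_k/2$ and $\Delta_k$. The points which remain form the set
$$K=\Big\{\eta(e)=\sum_ke_k(\Delta_k-\Delta_{k+1}):\ e\in\{0,1\}^{\mathbb N}\Big\}.$$

Give each gap of order $k$ the weight $a_k$. Let $D(\eta)$ be the total weight of the gaps lying wholly to the left of $\eta$. Over one of the intervals present at step $k$, the function $D$ increases by
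\begin{equation}\label{increase}
\sum_{l\ge k}2^{l-k}a_l\le4\pi\,4^{-k}\min(\Delta_k^\alpha,\Delta_k^\beta).
\end{equation}
In particular $0\le D<1$.

\bigskip
\noindent{\bf The model and its profile:}
For $|\theta|<1$ and $|\eta|<1/4$, define
$$m(w;\theta,\eta)=\begin{cases}
m_k\big(w;\theta+D(\eta),(\eta-\eta^-)/g_k\big),&\eta\text{ in a gap }(\eta^-,\eta^-+g_k)\text{ of order }k,\\
\theta+D(\eta),&\eta\text{ in no gap}.
\end{cases}$$
By (i), the two expressions agree in the limit at both ends of each gap. We observe $X=(U,W,V)$, where $U\in\{0,1\}$ and
$$P(U=0)=\tfrac12+\eta,\qquad V=m(W;\theta,\eta)+\xi.$$
Here $\xi$ is standard normal in $\mathbb R^2$, and $U,W,\xi$ are independent.

The profile is $\hat\eta_{\theta,F}=P_F(U\le0)-\frac12$ when this number lies in $(-\frac14,\frac14)$, and is $0$ otherwise. Fix a true value and take $\rho<\min(1-|\theta_0|,\frac14-|\eta_0|)$. On ${\cal C}_\rho$ the profile is affine and changes by at most $\|F-F'\|$. Since it does not depend on $\theta$,
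\begin{equation}\label{score}
\phi(x;\theta,F)=\langle\dot m,v\rangle-\langle\dot m,m\rangle,\qquad m=m(w;\theta,\hat\eta_{\theta,F}).
\end{equation}

\subsection{Checking conditions}

The functions $m$ and $\dot m$ are bounded. We use the envelope $M(x)=Ce^{C|v|}$, which has moments of all orders.

\medskip
\noindent{\bf Condition (H1):}
Put $\partial_\eta m=0$ outside the gaps. By (iii),
$$\int\sup_w|\partial_\eta m|\,d\eta\le C\sum_k2^{k-1}4^{-k}<\infty.$$
The integral of $\partial_\eta m$ over a gap of order $k$ is $a_k$. Hence $m$ is the indefinite integral of $\partial_\eta m$, and the density is absolutely continuous in $\eta$. Along a segment $F_t$ the profile moves linearly, so
$$\int_0^1\!\!\int M|\dot p_t|\,dx\,dt\le C\int_{-1/4}^{1/4}\big(1+\sup_w|\partial_\eta m|\big)\,d\eta\le C.$$

\medskip
\noindent{\bf Condition (H2):}
Clearly $\hat\eta_{\theta_0,F_0}=\eta_0$. Appendix 2 shows that (\ref{score}) is the efficient score at every parameter value, including those with $\eta\in K$. For almost every $\eta$, the derivative $\partial_\eta\log p$ is a function of $U$ plus $\langle\partial_\eta m,\xi\rangle$. Its inner product with $\langle\dot m,\xi\rangle$ is $E_W\langle\dot m,\partial_\eta m\rangle$, which vanishes by (ii).

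\medskip
\noindent{\bf Condition (H3):}
By (ii), $\tI_0=E_W|\dot m|^2\ge1$.

\medskip
\noindent{\bf Condition (H4):}
Two points of $K$ which are first separated at step $k$ are at least $\Delta_k/2$ apart. By (\ref{increase}), $D$ is therefore H\"older with both exponents $\alpha$ and $\beta$ on the complement of the gaps. There $m=\langle\dot m,m\rangle=\theta+D$ and $\dot m=1$. Within one gap we use (iii), noting that $\Delta_k|s-s'|\le2|\eta-\eta'|$. A general pair $\eta<\eta'$ is reduced to these cases by inserting at most two ends of gaps. Thus $m$ has modulus $C(|\theta-\theta'|+|\eta-\eta'|^\alpha)$, while $\dot m$ and $\langle\dot m,m\rangle$ have modulus $C(|\theta-\theta'|^\gamma+|\eta-\eta'|^\beta)$. Now (H4) follows from (\ref{score}) and the mean value theorem for the normal density.

\medskip
The scores are H\"older in a bounded two dimensional parameter. They have polynomial bracketing numbers, so they form a Donsker class. The law of $U$ determines $\eta$, and then $EV$ determines $\theta$ by (ii). As $m$ is uniformly continuous, matching the sample means of $U$ and $V$ by minimum distance gives a consistent estimator. The model is admissible.

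\subsection{Proof of the lower bound}

For $e\in\{0,1\}^{\mathbb N}$ put $\theta(e)=-D(\eta(e))$, and let $P_e$ denote the distribution at $(\theta(e),\eta(e))$. Under every $P_e$ we have $m=0$, so only the law of $U$ depends on $e$.

Suppose that $e$ and $e'$ differ only in coordinate $k$. Then $|\eta(e)-\eta(e')|\le\Delta_k$. A gap of order $k$ lies between these points, so $|\theta(e)-\theta(e')|\ge a_k$. The Kullback--Leibler divergence of the two Bernoulli laws is at most $16\Delta_k^2/3$. At the sample size $n_k=1/(16\Delta_k^2)$, Pinsker's inequality bounds the total variation distance of the samples by $6^{-1/2}<1/2$. Hence the probabilities
$$f_k(e)=P_e\big(|T_{n_k}-\theta(e)|\ge a_k/2\big)$$
satisfy $f_k(e)+f_k(e')\ge1/2$.

Let the coordinates of $e$ be independent fair coins. Then $f_k(e)$ has mean at least $1/4$ for each $k$. By Fatou's lemma applied to $1-f_k$, so does $\limsup_kf_k(e)$. There is thus a fixed $e$ with $\limsup_kf_k(e)\ge1/4$.

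If $\alpha+\beta=1$, then $a_k/2\ge c\,r_{n_k}$ by (i), which proves (a). If $\alpha+\beta<1$, then $a_k/2\ge c\,4^{-k}r_{n_k}$. Choosing the $\Delta_k$ so small that $\epsilon_{n_k}\le c\,4^{-k}$ proves (b).

For (c), apply Lemma \ref{loop} once, with $\nu=1$ and $\Delta=1/(4\sqrt n)$. Use the regression function $m(w;\theta,\chi(\eta/\Delta))$, where $\chi$ is a fixed smooth nondecreasing function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. This model is smooth, and its parameters are orthogonal by (ii), so (\ref{score}) is efficient. The other checks in Section 3.1 apply with constants independent of $n$. At both $(0,0)$ and $(-a,\Delta)$ the regression function vanishes. The same two-point argument gives an error of at least $a/2\ge c\,r_n$, with probability at least $1/4$, at one of these values. \hfill$\Box$

\section{The joint model of survival and ordinal responses}

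We now examine the application in \cite{HL}.

\bigskip
\noindent{\bf The model:}
A latent class $Z\in\{1,\ldots,R\}$ has positive probabilities, which we treat as known, as the variance formula of \cite{HL} does. A bounded covariate $X$ is independent of $Z$. Given $(Z,X)$, the failure time has hazard
$$\lambda(t)e_Z,\qquad e_Z=\exp(\theta_Z\delta_0+X\delta_1).$$
The baseline $\lambda$ ranges over the functions bounded away from $0$ and $\infty$ on $[0,\tau]$, and $\Lambda$ is its integral. The censoring time is independent of all other variables, lies in $(0,\tau]$ and has positive mass at $\tau$.

Given $Z$, a vector $Y$ of ordinal responses of fixed length is independent of the other variables. Its probabilities $P(Y|Z)$ follow the stereotype model with class effects $\theta_r$. We use only that they are positive, smooth in the parameters, and free of $(\delta_0,\delta_1)$. The whole Euclidean parameter is denoted by $\Theta$. We observe $O=(Y,X,T,d)$, where $T$ is the follow-up time and $d$ is the failure indicator.

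\bigskip
\noindent{\bf The score functions:}
Let ${\cal M}(t)=1_{\{T\le t,d=1\}}-e_Z\Lambda(T\wedge t)$. For bounded $h$, the path $(1+sh)\lambda$ has score $Bh=E[\int h\,d{\cal M}\mid O]$. As in \cite{HL}, the nuisance tangent space is taken to be the closure of these scores. Put
$$\zeta=\frac{\partial\log e_Z}{\partial\Theta},\qquad
\bar\zeta(t)=\frac{E[\zeta e_Z1_{\{T\ge t\}}]}{E[e_Z1_{\{T\ge t\}}]},\qquad
S=\frac{\partial\log P(Y|Z)}{\partial\Theta}+\int(\zeta-\bar\zeta)\,d{\cal M}.$$
The score of \cite[Appendix 2]{HL} is computed with the posterior class weights held fixed. At the true value it is $\phi=E[S\mid O]$. Theorem 3.1 there states that $\phi$ is efficient, and $(E\phi\phi^T)^{-1}$ is proposed as the asymptotic variance.

\begin{thm}\label{joint}
In the model above, the following hold.
\begin{enumerate}
\item[(a)] A profile which satisfies (\ref{reproduce}) satisfies neither (\ref{lip}) nor the Hadamard differentiability in (R1).
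\item[(b)] The score $\phi$ is efficient if and only if $\delta_0\theta_1=\cdots=\delta_0\theta_R$. Otherwise $E\phi\phi^T-\tI_0$ is nonzero and positive semidefinite.
\item[(c)] Take two equally likely classes, no covariate, $\lambda=1$ and censoring at $\tau$. Let there be one binary response with log odds $a_2+\theta_Z$, where $\theta_1=0$ and the true values are $a_2=0$ and $\theta_2=\epsilon$. Fix the true log hazard ratio $b=\delta_0\theta_2\ne0$. As $\epsilon\downarrow0$, the variance for $b$ obtained from $(E\phi\phi^T)^{-1}$ stays bounded, whereas the information bound for $b$ is at least a positive multiple of $\epsilon^{-2}$.
\end{enumerate}
\end{thm}

\noindent{\bf Note.}
Thus the efficiency assertion in \cite[Theorem 3.1]{HL} fails whenever the classes differ in hazard. The example in (c) satisfies the contraction condition of \cite[Appendix 4]{HL} if $|e^b-1|\tau<1$. A warning that related profile standard errors are too small was given in \cite{HTW} for models with normal random effects. Scores with fixed weights are still used there as an approximation \cite{FastJM}. The omitted term is the missing information of \cite{Louis}.

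The proof of Theorem \ref{joint} is given in Appendix 3.

\section{Discussion}

Under (H1)--(H4), the generalized derivative guarantees efficiency exactly when $\alpha+\beta>1$, which is Young's condition for a Stieltjes integral. Outside this range no other method of estimation can guarantee a better rate than the profile equation. This does not conflict with bounds by a product of errors, which rest on further information about the second order remainder. In our models, two nearby densities with the same $\theta$ may be joined only by a much longer path, and bias accumulates along that path.

The models for the lower bound are constructed for the purpose, and a particular model may allow a faster rate. In parts (a) and (b) of Theorem \ref{lower}, the difficult values of $\eta$ lie in a Cantor set. Part (c) concerns smooth models, which depend on $n$.

For the joint model we have not verified (H1)--(H4). Theorem \ref{joint} concerns the conditions and the variance formula of \cite{HL}. It does not dispute asymptotic normality of the maximum likelihood estimator with the correct variance.

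\section*{Appendix 1: Proof of Lemma \ref{loop}}

\noindent{\bf Choice of scales.}
Put $t_j=2^{-j}\Delta$ and
$$\lambda_J=\sum_{j=0}^J2^jt_j^\alpha,\qquad\sigma_J=\sum_{j=0}^J2^jt_j^{\alpha+\beta}\le\Delta^\beta\lambda_J.$$
We shall take $a=2\pi\sigma_J$, with $J$ chosen so that
\begin{equation}\label{budget}
\lambda_J\le\nu,\qquad\sigma_J\le\nu\Delta^\alpha.
\end{equation}
This gives the upper bound on $a$ in (i). Note that $\lambda_J\le C2^{J(1-\alpha)}\Delta^\alpha$.

If $\alpha+\beta=1$, let $J=\lfloor\alpha\log_2(1/\Delta)\rfloor$. Then $\lambda_J\le C\Delta^{\alpha^2}$ and $\sigma_J=(J+1)\Delta$. So (\ref{budget}) holds for small $\Delta$, and $\sigma_J\ge c\,\Omega(\Delta)$.

If $\alpha+\beta<1$, then (\ref{budget}) holds at $J=0$ for small $\Delta$ and fails for large $J$. Take the largest $J$ for which it holds. Each sum grows by a factor of at most $3$ when $J$ increases by one. Hence either $\sigma_J>\nu\Delta^\alpha/3$ or $\lambda_J>\nu/3$. In the second case $2^{J(1-\alpha)}\ge c\nu\Delta^{-\alpha}$, and so
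$$\sigma_J\ge2^{J(1-\alpha-\beta)}\Delta^{\alpha+\beta}\ge c\nu\Delta^{\beta/(1-\alpha)}.$$
In both cases $\sigma_J\ge c\nu\Delta^\kappa$.

Below, sums run over $0\le j\le J$. For $\omega\in\{\alpha,\beta\}$ and $0<h\le1$, splitting at $2^{-j}=h$ gives two geometric series and the bound
\begin{equation}\label{lacunary}
\sum_jt_j^\omega\min(1,2^jh)\le C(\Delta h)^\omega.
\end{equation}

\medskip
\noindent{\bf The case $\alpha\ge\beta$.}
Let $z_j(s)=\exp(-2\pi\im2^js)-1$ and $N_j=t_j^{\beta-\alpha}$. Define
$$m=\theta+A(s)+\sum_jt_j^\alpha z_j(s)e^{\im\{N_j\theta+(j+1)w\}},\qquad
A(s)=2\pi\sum_j2^jt_j^{\alpha+\beta}\int_0^s\{1-\cos(2\pi2^ju)\}\,du.$$
Then $A(1)=a$ and $z_j(0)=z_j(1)=0$, which gives (i). We have
$$\dot m=1+\im\sum_jt_j^\beta z_j(s)e^{\im\{N_j\theta+(j+1)w\}}.$$
The harmonics in $W$ are orthonormal, and $\Im(\bar z_jz_j')=-2\pi2^j\{1-\cos(2\pi2^js)\}$. Therefore
$$E_W\langle\dot m,\partial_sm\rangle=A'+\sum_jt_j^{\alpha+\beta}\Im(\bar z_jz_j')=0.$$
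The rest of (ii) follows from $E_Wm=\theta+A(s)$.

By (\ref{budget}), $0\le A'\le4\pi\nu\Delta^\alpha$ and $|\partial_sm|\le A'+2\pi\lambda_J\le6\pi\nu$. The bound on $A'$ and (\ref{lacunary}) give the moduli of $m$ and $\dot m$ in $s$. Since $\dot m$ is bounded, $m$ is Lipschitz in $\theta$. Here $\gamma=\beta/\alpha$, so the change of $\dot m$ between $\theta$ and $\theta'$ is at most
$$4\sum_jt_j^\beta(N_j|\theta-\theta'|)^\gamma=4|\theta-\theta'|^\gamma\sum_jt_j^{\beta^2/\alpha}\le C|\theta-\theta'|^\gamma.$$
The bound for $\langle\dot m,m\rangle$ follows because both factors are bounded and $\alpha\ge\beta$. This proves (iii).

At $s_*=1/2$ we have $z_0=-2$ and $z_j=0$ for $j\ge1$. Thus $E_W(\Im m)^2=2\Delta^{2\alpha}$ and $E_W\Re m-\theta=a/2$, which gives (iv).

\medskip
\noindent{\bf The case $\alpha<\beta$.}
Define
$$z(s)=2\sum_jt_j^\alpha\sin(2\pi2^js),\qquad y(s)=\sum_jt_j^\beta\{1-\cos(2\pi2^js)\},\qquad A(s)=\int_0^sz\,dy,$$
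and let $m=(\theta+A+\im z)e^{\im y}$, which does not depend on $w$. Orthogonality of the sines gives $A(1)=2\pi\sigma_J$, and (i) follows. Since $A'=zy'$,
$$\dot m=e^{\im y},\qquad\partial_sm=\im\{z'+(\theta+A)y'\}e^{\im y},\qquad\langle\dot m,m\rangle=\theta+A.$$
This proves (ii).

By (\ref{budget}), $|z|$, $|z'|$ and $|y'|$ are at most $C\nu$. By (\ref{lacunary}), $z$ and $y$ change by at most $C(\Delta h)^\alpha$ and $C(\Delta h)^\beta$ over an interval of length $h$. Integration by parts gives
$$|A(s')-A(s)|=\Big|z(s')\{y(s')-y(s)\}-\int_s^{s'}\{y(u)-y(s)\}z'(u)\,du\Big|\le C\nu(\Delta|s-s'|)^\beta.$$
These bounds prove (iii).

At $s_*=1/4$ we have $z=2\Delta^\alpha$, $|y|\le C\Delta^\beta$ and $|A|\le C\nu\Delta^\beta$. Hence
$$\Im m=z\cos y+(\theta+A)\sin y\ge\Delta^\alpha$$
for small $\Delta$. Also $|\Re m-\theta|\le C(y^2+|A|+|zy|)\le C\nu\Delta^\alpha$, because $\Delta^\beta\le\Delta^\alpha\le\lambda_J\le\nu$. This proves (iv). \hfill$\Box$

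\section*{Appendix 2: The efficient score in the regression model}

Fix $(\theta_0,\eta_0)$ and a path $\eta_t$ with nuisance score $g$. Write $m_t=m(W;\theta_0,\eta_t)$, let $E_t$ be expectation at $(\theta_0,\eta_t)$, and put $\phi_0=\langle\dot m_0,V-m_0\rangle$. We must show that $E[\phi_0g]=0$.

The path $\eta_t$ is continuous. The Hellinger affinity of the two distributions is the Bernoulli affinity times $E_W\exp(-|m_t-m_0|^2/8)$, and it equals $1-O(t^2)$. Since $m$ is bounded,
\begin{equation}\label{hellinger}
|\eta_t-\eta_0|=O(t),\qquad E_W|m_t-m_0|^2=O(t^2).
\end{equation}
By dominated convergence, $\phi_0p^{1/2}(\cdot;\theta_0,\eta_t)\to\phi_0p_0^{1/2}$ in $L_2(dx)$. Therefore
$$E[\phi_0g]=\lim_{t\downarrow0}t^{-1}E_t\phi_0,\qquad E_t\phi_0=E_W\langle\dot m_0,m_t-m_0\rangle.$$
It suffices to find one sequence $t\downarrow0$ along which $E_t\phi_0=o(t)$.

This is immediate if $\eta_t=\eta_0$ along such a sequence. Otherwise $\eta_t$ stays on one side of $\eta_0$ for small $t>0$. We treat the right side, as the left is the same. Suppose first that a right neighborhood of $\eta_0$ lies in the closure of one gap, or meets no gap. Then $m$ is smooth in $\eta$ there. Taylor's formula and (ii) give $E_t\phi_0=O(|\eta_t-\eta_0|^2)=O(t^2)$.

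In the remaining case $\eta_0=\eta(e)\in K$, with $e_k=0$ for infinitely many $k$. For each such $k$, the interval containing $\eta_0$ at step $k$ has its gap to the right of $\eta_0$. For large $k$, the path reaches the point of this gap with coordinate $s_*$ at a first time $t_k$, and $t_k\to0$. Here $m_0=\theta_0+D(\eta_0)$ is real and $\dot m_0=1$. By (iv) and (\ref{hellinger}), $\Delta_k^\alpha=O(t_k)$. By (iv) and (\ref{increase}),
$$|E_{t_k}\phi_0|=|E_W\Re m_{t_k}-m_0|\le C4^{-k}\Delta_k^\alpha=o(t_k).$$
This completes the proof. \hfill$\Box$

\section*{Appendix 3: Proof of Theorem \ref{joint}}

Write $\Lambda_h(t)=\int_0^th\,d\Lambda$, so that $\int h\,d{\cal M}=d\,h(T)-e_Z\Lambda_h(T)$.

\medskip
\noindent{\bf Proof of (a).}
Let $h_k=\sin(k\Lambda)$. Then $\Lambda_{h_k}\to0$ uniformly, so $Bh_k=d\sin\{k\Lambda(T)\}+o(1)$ uniformly. On $\{d=1\}$ the law of $\Lambda(T)$ is absolutely continuous. By the Riemann--Lebesgue lemma, $Bh_k\to0$ weakly and $E(Bh_k)^2\to P(d=1)/2>0$. The $Bh_k$ are uniformly bounded, so they do not tend to zero almost surely. Now apply Theorem \ref{rigid}.

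\medskip
\noindent{\bf Proof of (b).}
We have $\phi=\dot\ell-B\bar\zeta$, where $\dot\ell$ is the ordinary score for $\Theta$. Thus $\phi-\tl_0$ is the projection of $\phi$ on the nuisance tangent space, and
$$E\phi\phi^T-\tI_0=E[(\phi-\tl_0)(\phi-\tl_0)^T].$$
It remains to decide when $E[\phi\,Bh]=0$ for all $h$.

The ordinal part of $S$ is uncorrelated with $\int h\,d{\cal M}$ by conditional independence. The martingale covariance formula and the definition of $\bar\zeta$ then give
$$E\Big[S\int h\,d{\cal M}\Big]=\int E[\{\zeta-\bar\zeta(t)\}e_Z1_{\{T\ge t\}}]\,h(t)\,d\Lambda(t)=0.$$
Conditioning on $O$, we obtain
\begin{equation}\label{missing}
E[\phi\,Bh]=-E\Cov\Big(S,\int h\,d{\cal M}\,\Big|\,O\Big)=E[\Lambda_h(T)\Cov(S,e_Z\mid O)].
\end{equation}
If all $\delta_0\theta_r$ are equal, then $e_Z$ is a function of $O$, and (\ref{missing}) vanishes.

Otherwise consider the coordinate of $S$ for $\delta_0$, for which $\zeta=\theta_Z$. Its conditional covariance with $e_Z$ differs from $d\Cov(\theta_Z,e_Z\mid O)$ by at most $C\Lambda(T)$. The posterior class probabilities are bounded away from zero, and $e_Z$ is strictly monotone in $\theta_Z$. Hence $\operatorname{sign}(\delta_0)\Cov(\theta_Z,e_Z\mid O)\ge c>0$. Here and below the constants depend on the model.

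For small $u>0$ choose $h$ with values in $\{0,\pm1\}$ so that $\Lambda_h(t)=\min\{\Lambda(t),\Lambda(u)-\Lambda(t)\}$ on $[0,u]$, and $\Lambda_h=0$ afterwards. Then
$$E[d\,\Lambda_h(T)]=\int\Lambda_h(t)E[e_Z1_{\{T\ge t\}}]\,d\Lambda(t)\ge c\Lambda(u)^2,\qquad
E[\Lambda_h(T)\Lambda(T)]\le\Lambda(u)^2P(T\le u).$$
Since $P(T\le u)\to0$, this coordinate of (\ref{missing}) is nonzero for small $u$.

\medskip
\noindent{\bf Proof of (c).}
Use the parameters $(a_2,\theta_2,b)$. For $\theta_2\ne0$ this is a smooth reparametrization, under which $\phi$ transforms by the Jacobian. The variance assigned to $b$ is therefore unchanged. In the new parameters, the model and $E\phi\phi^T$ extend continuously to $\epsilon=0$.

At $\epsilon=0$ the response $Y\in\{0,1\}$ is independent of $(T,d)$. The coordinates of $\phi$ are
$$Y-\tfrac12,\qquad(Y-\tfrac12)P(Z=2\mid T,d),\qquad\phi_b(T,d).$$
The posterior probability is not constant, because $b\ne0$. The proof of (b), with $1_{\{Z=2\}}$ in place of $\theta_Z$, shows that $\phi_b\ne0$. So the three coordinates are linearly independent, and $(E\phi\phi^T)^{-1}$ stays bounded as $\epsilon\to0$.

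The survival function of the failure time is $Q_b(\Lambda(t))$, where $Q_b(u)=\{\exp(-u)+\exp(-e^bu)\}/2$. At $\epsilon=0$, the law of $O$ is unchanged when $(b,\Lambda)$ is replaced by $(b',Q_{b'}^{-1}\circ Q_b\circ\Lambda)$. The new baseline hazard is positive and smooth in $(b',t)$. Differentiating at $b'=b$ gives a bounded $h$ with $\dot\ell_b+Bh=0$ at $\epsilon=0$.

For general $\epsilon$ and the same $h$, the function $\dot\ell_b+Bh$ is the posterior mean of a bounded function of $(Z,T,d)$ which does not involve $\epsilon$. The posterior probabilities change by $O(\epsilon)$ uniformly, so $|\dot\ell_b+Bh|\le C\epsilon$. Thus the efficient information for $b$ is $O(\epsilon^2)$, even when $a_2$ and $\theta_2$ are known. \hfill$\Box$

\section*{Appendix 4: An infinite dimensional model satisfying (H1)--(H4)}

Fix $s>4$. With respect to the uniform distribution on $[0,2\pi]$, let
$$p(x;\theta,\eta)=1+\sum_{k\ge1}\eta_k\cos\{k(x-\theta)\},\qquad|\theta|<1,\quad|\eta_k|\le b_k=k^{-s}/4,$$
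and suppose that the true $\eta_1$ is not zero. These densities are bounded below by $1/2$. Let $c_k(F)$ be the point nearest to $2\int_{[0,2\pi]}e^{\im kx}\,dF(x)$ in the disc $\{|z|\le b_k\}$. Put $(\hat\eta_{\theta,F})_k=\Re\{e^{-\im k\theta}c_k(F)\}$.

Since $c_k(F_{\theta,\eta})=\eta_ke^{\im k\theta}$, the profile reproduces $\eta$ and has derivative zero in $\theta$ at the true value. So $\phi(\cdot;\theta_0,F_0)$ is the location score. The location score is odd about $\theta_0$, while all nuisance scores and all $\dot p_t$ are even. This gives (H2) and (H3).

The path $t\mapsto c_k(F_t)$ is the radial projection of a segment onto the disc. It is absolutely continuous, with length at most $(2+\pi)b_k$. Summing over $k$ gives (H1).

Integration by parts gives $|c_k(F)-c_k(F')|\le C\min(k\Delta,k^{-s})$, where $\Delta=\|F-F'\|$. We have
$$\sum_k\min(k\Delta,k^{-s})\le C\Delta^{(s-1)/(s+1)},\qquad
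\sum_kk\min(k\Delta,k^{-s})\le C\Delta^{(s-2)/(s+1)}.$$
Also $\sum_kk^2b_k<\infty$, so the density and the score are Lipschitz in $\theta$. Hence (H4) holds with constant $M$, $\alpha=(s-1)/(s+1)$ and $\beta=(s-2)/(s+1)$. As $s>4$, we have $\alpha+\beta>1$.

\end{document}
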